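# Steep kernel functions and the complexity of large-update interior-point methods for horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Cho and Cho studied interior-point methods for $P_*(\kappa)$-horizontal linear complementarity problems whose barrier term is a double exponential with parameters $p,r\ge1$. Up to logarithmic factors, their analysis gives $(1+\kappa)\,pr\sqrt n$ Newton steps per large barrier update. We show that, for $pr\ge\log^2n$, a new step size replaces the factor $pr$ by $(pr)^{1/4}\sqrt{\log n}$. The exponent $1/4$ cannot be lowered by any step sizes that keep the scaled complementarity products between two fixed powers of $n$. For such step sizes, $\kappa\le\sqrt n$ and $pr\ge(1+\kappa)n$, we determine the optimal number of steps per update, in the worst case over problems and admissible starting points. Up to logarithmic factors it is $\min\{n,((1+\kappa)npr)^{1/3}\}$.

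## 1 Introduction

For $M,N\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the horizontal linear complementarity problem (HLCP) asks for $(x;s)$ with

$$-Mx+Ns=q,\qquad xs=0,\qquad (x;s)\ge0.\tag{1}$$

It is a $P_*(\kappa)$-HLCP if $-Mx+Ns=0$ implies $x^Ts\ge-4\kappa\sum_i[x_is_i]_+$. The monotone case $\kappa=0$ contains linear and convex quadratic optimization.

Peng *et al.* [3] and Bai *et al.* [4] improved the bounds for large-update interior-point methods (IPMs) by using kernel functions with steep barrier terms. Wang and Bai [5] and Lesaja and Roos [6] treated $P_*(\kappa)$ problems in this way. Following work on linear optimization [7], Lee *et al.* [1] analyzed the kernel functions

$$\psi(t)=\psi_{p,r}(t):=\frac{t^2-1}2+\frac{e^{p(g(t)-1)}-1}{pr},\qquad g(t):=e^{t^{-r}-1},\quad p,r\ge1,\tag{2}$$

and a second class, which equals $e\,\psi_{ep,r}$. For $p=\Theta(\log n)$ and $r=1$ they obtained $\mathcal O((1+\kappa)\sqrt n\log n)$ steps per update.

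Although these two classes are proportional, the bound stated in [1] for one of them grows linearly with $p$, while the expression in [1, Remark 4.1] for the other tends to zero. This raises the question of how the complexity really depends on the steepness $pr$. The other bounds for parametric kernels known to us grow at least linearly with the steepness parameter. Ma *et al.* [8] recently improved the dependence on $\kappa$ for the classical Newton method. Todd and Ye [9] and Allamigeon *et al.* [10] proved lower bounds for log-barrier methods. These results do not address steepness.

We prove an upper bound (Theorem 4.4) by changing only the step size, and a lower bound (Theorem 5.3) for all step sizes that keep $x_is_i/\mu$ between two fixed powers of $n$. This class contains the new rule and every rule that decreases the barrier function, including exact line search. Table 1 shows the monotone case.

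**Table 1 Newton steps in one large update for $\kappa=0$, up to powers of $\log n$**

| Range of $pr$ | Analysis of [1] | Theorem 4.4 | Lower bound |
|---|---|---|---|
| $[\log^2n,\ \sqrt n\log^7n]$ | $pr\sqrt n$ | $(pr)^{1/6}\sqrt n$ | not treated |
| $[\sqrt n\log^7n,\ n]$ | $pr\sqrt n$ | $(pr)^{1/6}\sqrt n$ | $(npr)^{1/3}$ |
| $[n,\ n^2]$ | $pr\sqrt n$ | $(npr)^{1/3}$ | $(npr)^{1/3}$ |
| $[n^2,\ \infty)$ | $pr\sqrt n$ | $n$ | $n$ |

The lower bound concerns one update. It holds from the exact center when the threshold $\tau$ is bounded, and from a suitable admissible point for every $1\le\tau=\mathcal O(n)$. We do not determine the exact order for $pr<n$.

Some ingredients have precedents. Short affine-scaling steps were analyzed by Monteiro *et al.* [11]. Ai and Zhang [12] treated the positive and negative parts of the Newton right-hand side separately. Our example composes smoothed tent maps, an idea familiar from Telgarsky's work on neural networks [13].

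Section 2 states the algorithm, and Section 3 gives the properties of the kernel. Sections 4 and 5 contain the upper and lower bounds.

Notational conventions: operations on vectors are componentwise, $[z]_+:=\max\{z,0\}$, and $\chi:=1+\kappa$. A superscript $+$ marks a value after a step. We fix $\theta\in(0,1)$ and $\bar\tau\ge1$, and take $n$ sufficiently large. The threshold for $n$ and all implied constants depend only on $\theta$, $\bar\tau$ and the exponent $\nu$ below, never on $\kappa$, $p$ or $r$.

## 2 Preliminaries

For strictly feasible $(x;s)$ and $\mu>0$, let $v:=\sqrt{xs/\mu}$ and $\Psi:=\sum_i\psi(v_i)$. The search direction is the unique solution [1, Corollary 2.4] of

$$-M\Delta x+N\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v).\tag{3}$$

**Algorithm 1** Large-update method

```
Input: τ, θ, ε, and a strictly feasible (x⁰; s⁰) and μ⁰ with Ψ ≤ τ.
while nμ ≥ ε do
    μ := (1 − θ)μ
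    while Ψ > τ do
        solve (3) and choose α > 0 keeping the iterate positive
        (x; s) := (x; s) + α(Δx; Δs)
```

A starting point satisfying the input conditions is called admissible. We assume throughout that $1\le\tau\le\bar\tau n$, $pr\ge\log^2n$ and $\epsilon\le n\mu^0/2$. There are $\mathcal O(\log(n\mu^0/\epsilon))$ outer iterations.

**Definition 2.1** Let $\nu\ge2$. A run is *$\nu$-bounded* if $n^{-\nu}\le x_is_i/\mu\le n^\nu$ for all $i$ at all iterates.

The following estimate is standard (see [2]).

**Lemma 2.2** *The vectors $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$ satisfy $\|d_x\|^2+\|d_s\|^2\le2\chi\|\psi'(v)\|^2$.*

*Proof* We have $d_x+d_s=-\psi'(v)$ and $d_xd_s=\Delta x\Delta s/\mu$. Since $4d_xd_s\le(d_x+d_s)^2$, the $P_*(\kappa)$ property gives $d_x^Td_s\ge-\kappa\|\psi'(v)\|^2$. Now expand $\|d_x+d_s\|^2$. □

## 3 Properties of the kernel function

We call $u_i:=\log(x_is_i/\mu)$ the *level* of coordinate $i$. A $\mu$-update adds $L:=-\log(1-\theta)$ to all levels. Define

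$$\Gamma(u):=\psi(e^{u/2}),\qquad F(u):=1-e^{-u/2}\psi'(e^{u/2}),\qquad \sigma:=\frac{\psi''(1)}2=\frac{pr+2r+2}2 .$$

Then $pr/2\le\sigma\le5pr/2$ and $\Gamma'(u)=\frac12e^u(1-F(u))$. The second equation of (3) becomes

$$\frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}=f_i:=F(u_i)-1.\tag{4}$$

**Lemma 3.1**

(a) *$F$ is positive, decreasing and convex, $F(0)=1$, and $e^uF(u)$ is decreasing. Moreover $F(u-z)\ge e^{\sigma z}F(u)$ for $u\le0\le z$.*

(b) *$\frac14\min\{1,\sigma u\}\le1-F(u)\le\sigma u$ for $u\ge0$, and $F(u)-1\le20\sigma|u|$ for $-1/\sigma\le u\le0$.*

(c) *$\int_0^\infty e^uF(u)\,du\le5/\sigma$, and $F(u)\le\exp(-\frac13\sqrt{\sigma u})$ for $u\ge1/\sigma$.*

*Proof* With $y=e^{-ru/2}$ we have $\log F(u)=p(e^{y-1}-1)+y-1-(r+2)u/2$. Hence

$$\ell(u):=-F'(u)/F(u)=1+\tfrac r2\left(1+y+pye^{y-1}\right).$$

This function is decreasing, exceeds $1$, and has $\ell(0)=\sigma$, which proves (a).

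If $|u|\le1/\sigma$, then $|\log y|\le1/3$, so $\sigma/2\le\ell(u)\le3\sigma$. Together with monotonicity and convexity, this gives (b).

The function $\frac12e^uF(u)$ is minus the $u$-derivative of the second term of (2). So the integral in (c) is at most $2/(pr)\le5/\sigma$. Finally, $\ell\ge r/2$ everywhere and $\ell\ge\sigma/3$ on $[0,1/r]$. Thus $-\log F(u)\ge\sigma u/3$ for $0\le u\le1/r$, and for $u>1/r$,

$$-\log F(u)\ge\max\{ru/2,\ \sigma/(3r)\}\ge\sqrt{\sigma u/6}.\qquad\square$$

**Lemma 3.2**

(a) *For $u\le0$, both $|u|$ and $\Gamma(u)$ are at most $(F(u)-1)/\sigma$.*

(b) *For $u\ge0$, we have $\frac12(e^u-1)-3/\sigma\le\Gamma(u)\le\frac12e^u(1-F(u))^2$ and $\Gamma(u)\le\Gamma'(u)$.*

(c) *If $\Gamma(u)\le T$ with $T\ge1$, then $u\ge-2\sigma^{-1}\log(3T\sigma)$.*

*Proof* For (a), use $\sigma|u|\le\log F(u)$ and integrate $-\Gamma'\le F\le-F'/\sigma$.

In (b), the first inequality follows from Lemma 3.1(c). The second is the inequality $\psi\le\frac12(\psi')^2$ of [1, Lemma 3.4]. The third holds because $1-F$ is increasing.

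For (c), let $u<0$. Lemma 3.1(a) gives $2\Gamma(u)\ge(e^{(\sigma-1)|u|}-1)/(\sigma-1)-1$, so $e^{(\sigma-1)|u|}\le3T\sigma$. □

Let $u^0$ denote the levels just before a $\mu$-update. Since $\Psi\le\tau$ at that point,

$$u_i^0\ge-\beta,\quad\text{where }\beta:=\frac{2\log(3\tau\sigma)}\sigma=o(1),\qquad\text{and}\qquad\sum_ie^{u_i^0}\le(2\bar\tau+4)n.\tag{5}$$

**Remark 3.3** By (5) and $\Gamma'(u)\le e^u/2$, we have $\Psi=\mathcal O(n)$ after the update. Lemma 3.2 then shows that every run whose steps do not increase $\Psi$ is 2-bounded.

## 4 New step size and its complexity

Put $C_0:=(2\bar\tau+4)/(1-\theta)+2$ and $c_0:=1/(80\sqrt{C_0})$. At an iterate, let $u_*:=\min\{0,u_1,\dots,u_n\}$ and

$$H:=F(u_*),\quad Q:=\sum_{u_i<0}f_i,\quad Y:=\sum_{u_i>0}e^{u_i}f_i^2,\quad Z:=\Big\|\frac{\Delta x}x\Big\|^2+\Big\|\frac{\Delta s}s\Big\|^2.$$

All our step sizes have the form

$$\alpha=\min\Big\{\bar\alpha,\frac\eta H,\frac1{2\sqrt Z}\Big\},\qquad\text{where}\quad \eta\le\frac1{40\chi},\quad\bar\alpha\le\min\Big\{\frac\eta2,\frac{c_0}{\chi\sqrt n}\Big\}.\tag{6}$$

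We do not require them to decrease $\Psi$. A step is called *corrective* if $\alpha Q\ge\eta/2$.

**Lemma 4.1** *Suppose that $\sum_ie^{u_i}\le C_0n$. The step* (6) *keeps the iterate positive and has the following properties.*

(i) *$u_i^+=u_i+\alpha f_i-\omega_i$, where $\omega_i\ge0$ and $\sum_i\omega_i\le6\chi\alpha^2Y+\frac12\alpha Q$.*

(ii) *If $\alpha<\bar\alpha$, the step is corrective.*

(iii) *$u_i^+\le\max\{u_i,\eta\}$ and $\sum_ie^{-u_i^+}\le\max\{\sum_ie^{-u_i},e^2n\}$.*

*Proof* For $u_i<0$, Lemma 3.1(a) gives $e^{u_i}f_i\le e^{u_*}H$. Hence Lemma 2.2 gives $Z\le2\chi(e^{-u_*}Y+HQ)$. If $u_*<-1$, then $e^{u_*}H\ge e^{\sigma-1}\ge C_0n\ge Y$ and $Q\ge1$, so $Z\le4\chi HQ$. In all cases $Z\le6\chi(Y+HQ)$, and therefore

$$\alpha^2Z\le6\chi\alpha^2Y+\tfrac12\alpha Q\le\tfrac18+\tfrac12\alpha Q.\tag{7}$$

Since $\alpha^2Z\le1/4$, every variable changes by at most half its value. Now (i) follows from (4), (7) and the inequality $0\le z-\log(1+z)\le z^2$ for $|z|\le1/2$.

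For (ii), if $\alpha=\eta/H<\bar\alpha$, then $H>2$ and $Q\ge H-1\ge H/2$. If $\alpha^2Z=1/4$, then (7) gives $\alpha Q\ge1/4$.

The first part of (iii) follows from (i). For the second, if $u_*\ge-1$, all new levels are at least $-2$. Let $u_*<-1$. Then $\sum_i\omega_i\le4\chi\alpha^2HQ\le\alpha Q/10$. The indices with $u_i>u_*+\frac12$ contribute at most $nHe^{-\sigma/2}=o(Q)$ to $Q$, so $\sum_{u_i<0}f_ie^{-u_i}\ge\frac12Qe^{-u_*}$. Consequently

$$\sum_i(e^{-u_i^+}-e^{-u_i})\le2n\alpha-\frac\alpha2\sum_{u_i<0}f_ie^{-u_i}+2e^{-u_*}\sum_i\omega_i\le2n\alpha-\frac{\alpha Q}{20}.$$

This is negative, since $Q\ge e^\sigma-1>40n$. □

By (5), all levels are positive just after a $\mu$-update. By (5) and (iii), the hypothesis of Lemma 4.1 holds throughout the inner loop, and the run is 2-bounded.

Our rule has two stages. The first lowers a reference level $\lambda$ and lets negative levels jump towards it. The second moves levels towards zero without overshooting. Let $A:=\sigma+\sqrt{\chi n\sigma}$, and choose parameters $0\le d\le1$, $0<h\le\frac14\min\{L,1\}$ and $0<\alpha_1\le c_0/(\chi\sqrt n)$.

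**Step-size rule** After each $\mu$-update, set $\lambda:=\lambda_0:=L-\beta+d$.

- **Stage I.** While $\lambda>h$ or $Q>4n$, use (6) with $\eta=\min\{\lambda/2,1/(40\chi)\}$ and $\bar\alpha=\min\{\alpha_1,\eta/2\}$. Set $\lambda^+=\lambda-\alpha$ if $Q\le4n$, and $\lambda^+=\lambda$ otherwise.
- **Stage II.** From then on, use (6) with $\eta=1/(40(\sigma+\chi))$ and $\bar\alpha=\alpha_2:=c_0/(A+\chi\sqrt n)$.

In either stage, the inner loop stops as soon as $\Psi\le\tau$. Note that $\lambda_0=\Theta(1)$ and that always $\lambda\ge3h/4$. Define

$$D:=\sum_i[\lambda-u_i]_+,\qquad E:=nd+\chi n\alpha_1.$$

**Lemma 4.2**

(i) *Throughout Stage I, $D=\mathcal O(E)$.*

(ii) *Stage I has $\mathcal O(1/\alpha_1+\log(1/h)+\chi E+E/h)$ steps. If $\sigma h\ge1$, the term $E/h$ can be replaced by $n\log(1/h)$.*

(iii) *If Stage I is completed, then at its end $u_i\le[u_i^0-d]_++h+\beta+5/\sigma$ for all $i$.*

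*Proof* Initially $D\le nd$ by (5). If $Q\le4n$, then $\lambda^+-u_i^+=\lambda-u_i-\alpha F(u_i)+\omega_i$. For $u_i<0$ we have $\alpha F(u_i)\le\lambda/2<\lambda-u_i$. Hence

$$D^+\le D-\alpha Q+\sum_i\omega_i\le D-\tfrac12\alpha Q+6\chi\alpha^2Y.$$

If $Q>4n$, this bound increases by at most $n\alpha\le\alpha Q/4$, and $6\chi\alpha^2Y\le\alpha Q/8$. In both cases

$$D^+\le D-\tfrac18\alpha Q+6C_0\chi n\alpha_1(\lambda-\lambda^+).\tag{8}$$

Summing over the steps gives (i) and $\sum\alpha Q=\mathcal O(E)$. Therefore $\sum\alpha\le\lambda_0+\sum\alpha Q/(4n)=\mathcal O(1)$.

A noncorrective step either has $\alpha=\alpha_1$, or has $\alpha=\eta/2=\lambda/4$ and $Q<1$. In the latter case $\lambda^+=3\lambda/4$. So there are $\mathcal O(1/\alpha_1+\log(1/h))$ noncorrective steps. The number of corrective steps is at most

$$\sum\frac{2\alpha Q}\eta\le\mathcal O(\chi E)+4\sum\frac{\alpha Q}\lambda,$$

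and the last sum is $\mathcal O(E/h)$.

Now let $\sigma h\ge1$. Whenever $\lambda$ changes, Lemma 3.2(a) gives $D\le n\lambda+Q/\sigma\le5n\lambda$. Thus (8) yields

$$\frac{D^+}{\lambda^+}-\frac D\lambda\le-\frac{\alpha Q}{8\lambda}+\mathcal O(n)\frac{\lambda-\lambda^+}{\lambda^+}.$$

Since $\lambda^+\ge3\lambda/4$, summation gives $\sum\alpha Q/\lambda=\mathcal O(n\log(1/h))$. This proves (ii).

For (iii), we claim that one step increases $[u_i-\lambda]_+$ by at most $(\lambda-\lambda^+)F(\lambda)$. If $\lambda^+=\lambda$, this follows from Lemma 4.1(iii). Otherwise $u_i^+-\lambda^+\le u_i+\alpha F(u_i)-\lambda$. The right side is negative for $u_i\le0$ and at most $u_i-\lambda+\alpha F(\lambda)$ for $u_i\ge\lambda$. By convexity it is at most $\alpha F(\lambda)$ in between, which proves the claim.

The total increase is thus at most $\int_0^\infty F\le5/\sigma$. The initial value is at most $[u_i^0-d]_++\beta$, and $\lambda\le h$ at the end. □

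Let $V:=\sum_i[-u_i]_+$ and $\Psi_{\rm pos}:=\sum_i\Gamma([u_i]_+)$. By Lemma 3.2,

$$V\le Q/\sigma,\qquad\Psi-\Psi_{\rm pos}\le Q/\sigma,\qquad\Psi_{\rm pos}\le Y/2.\tag{9}$$

**Lemma 4.3** *If Stage II starts with $V=V_0$, its number of steps is*

$$\mathcal O\Big((\sigma+\chi)V_0+(A+\chi\sqrt n)\Big(h+\frac{\log(n\sigma)}\sigma\Big)\Big).$$

*Proof* In this stage $u_i+\alpha f_i$ lies between $0$ and $u_i$. For $u_i\ge-1/\sigma$ this follows from Lemma 3.1(b), and for $u_i<-1/\sigma$ from $\alpha f_i\le\eta<1/\sigma$. Hence

$$V^+\le V-\tfrac12\alpha Q+6\chi\alpha^2Y.\tag{10}$$

For $u_i>0$ we have $u_i+\alpha f_i\ge\max\{u_i/2,u_i-\alpha\}$. Concavity of $1-F$ then gives $\Gamma'(u_i+\alpha f_i)\ge\frac18e^{u_i}|f_i|$, so $\Psi_{\rm pos}$ decreases by at least $\alpha Y/8$. Since $\chi\alpha=o(1)$, the quantity $U:=V+\Psi_{\rm pos}-\tau$ satisfies

$$U^+\le U-\tfrac1{16}\alpha(Q+Y).\tag{11}$$

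Also $|U|=\mathcal O(n)$ throughout, because $U\ge-\tau$ and $Q\le4n$ at the start of the stage.

We call the sum of the step sizes the elapsed time. By Lemma 3.1(b), the numbers $z_i:=[u_i-[u_i^0]_+]_+$ satisfy $z_i^+\le z_i-\frac\alpha4\min\{1,\sigma z_i\}$. By Lemma 4.2(iii), all $z_i$ are at most $1/(n^2\sigma)$ after time $\mathcal O(h+\log(n\sigma)/\sigma)$. From then on, $\Psi_{\rm pos}\le\tau+1/\sigma$.

As long as $\Psi>\tau\ge1$, (9) now gives $\sigma|U|\le2Q+1$ and $Q+Y\ge1$. So (11) implies $U^+\le U-\frac\alpha{64}(1+\sigma|U|)$. Since $\sigma\alpha\le1$, each step decreases $\operatorname{sign}(U)\log(1+\sigma|U|)$ by at least $\sigma\alpha/128$. The total time of the stage is therefore $T=\mathcal O(h+\log(n\sigma)/\sigma)$.

There are at most $T/\alpha_2$ noncorrective steps. By (10), there are $\mathcal O((\sigma+\chi)(V_0+\chi n\alpha_2T))$ corrective steps. The result follows because $\chi n(\sigma+\chi)\le(A+\chi\sqrt n)^2$. □

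**Theorem 4.4** *Let $1\le\tau\le\bar\tau n$ and $pr\ge\log^2n$. For every $P_*(\kappa)$-HLCP and admissible starting point, the step-size rule with suitable parameters produces a 2-bounded run in which each outer iteration has*

$$\mathcal O\Big(\chi\sqrt n+\big(\sqrt{\chi n}\,(pr)^{1/6}+(\chi npr)^{1/3}\big)\log^{1/3}n\Big)\tag{12}$$

*steps. If $pr\ge\chi n\log^2(\chi n)$, another choice of parameters gives*

$$\mathcal O\big(\chi\sqrt n+n\log(\chi n)\big).\tag{13}$$

*Proof* For (12), put $K:=(\chi nA\log n)^{1/3}$ and take

$$d=0,\qquad h=K/A,\qquad\alpha_1=c_0/(\chi\sqrt n+K).$$

Then $h\le(\log n/\sigma)^{1/3}=o(1)$, $E=\mathcal O(\sqrt n)$ and $E/h=\mathcal O(K/\log n)$. By Lemma 4.2, Stage I has $\mathcal O(\chi\sqrt n+K)$ steps.

At its end, at most $D/\lambda=\mathcal O(K/\log n)$ levels are negative. Each of them satisfies $\sigma|u_i|\le\log F(u_i)\le\log(4n+1)$. Hence $\sigma V_0=\mathcal O(K)$, and also $\chi V_0\le\chi D=\mathcal O(\chi\sqrt n)$. Moreover $Ah=K$, and $\sigma\ge\frac12\log^2n$ gives

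$$\frac{A\log(n\sigma)}\sigma=\log(n\sigma)+\sqrt{\chi n}\,\frac{\log(n\sigma)}{\sqrt\sigma}=\mathcal O(K+\chi\sqrt n).$$

By Lemma 4.3, Stage II also has $\mathcal O(\chi\sqrt n+K)$ steps. This proves (12).

For (13), take

$$d=1/\chi,\qquad h=1/(\chi n\log(\chi n)),\qquad\alpha_1=c_0/(\chi\sqrt n).$$

Then $\sigma h\ge1$, $\beta=\mathcal O(h)$ and $\chi E=\mathcal O(n+\chi\sqrt n)$. So Stage I obeys (13). Suppose that it is completed. The inequality $\Gamma'\ge\Gamma$ on $[0,\infty)$ gives $\Gamma([u_i^0-d]_+)\le e^{-d}\Gamma(u_i^0)$. By Lemma 4.2(iii), (5) and (9),

$$\Psi\le e^{-1/\chi}\tau+\mathcal O(nh)+4n/\sigma=e^{-1/\chi}\tau+o(1/\chi)<\tau.$$

Thus no step is taken in Stage II. □

**Corollary 4.5** *For $1\le\tau\le\bar\tau n$ and $pr\ge\log^2n$, the total number of steps can be bounded by*

$$\mathcal O\Big(\big(\chi\sqrt n+(pr)^{1/4}\sqrt{\chi n\log n}\big)\log\frac{n\mu^0}\epsilon\Big).$$

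*Proof* Use (12) if $pr\le(\chi n\log n)^2$, and (13) otherwise. □

## 5 Lower bound

In the following example, a short run must spread many levels apart through the second-order terms of its steps. Afterwards the barrier acts appreciably only on the lowest of these levels, so they must be repaired one at a time.

Fix $\nu\ge2$, and assume $\kappa\le\sqrt n$ and $pr\ge\sqrt{\chi n}\log^7n$. Set

$$m:=\Big\lfloor\frac{\min\{n,(\chi n\sigma)^{1/3}\}}{\log^2n}\Big\rfloor,\qquad a:=\frac{\min\{L,1\}}8,\qquad B:=\frac{2^k}a,$$

where $k$ is the largest integer with $mB^2\le\chi n$. Then

$$B^2=\Theta(\chi n/m),\qquad B^2/m=o(1),\qquad k\to\infty,\qquad k=\mathcal O(\log n).\tag{14}$$

Let $c_i:=(2-i/m)^{-1/2}$ for $1\le i\le m$. The problem has three kinds of coordinates, each with one linear equation.

- One coordinate has the equation $x_0=s_0$.
- There are $n-mk-1\ge n/2$ *driving* coordinates, each with the equation $x_i=s_i$. Let $y$ be the mean of these $x_i$.
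- There are $k$ *layers* of $m$ coordinates. Coordinate $i$ of layer $j$ has the equation $x_{ji}-s_{ji}=c_i\zeta_j$, where

$$\zeta_1:=B(1-y),\qquad\zeta_{j+1}:=\sum_{i=1}^m\frac{c_i^2}{\|c\|^2}\,b_{ji}-2^{k-j-1},\qquad b_{ji}:=\frac{x_{ji}+s_{ji}}{c_i}.\tag{15}$$

At feasible points,

$$b_{ji}^2=\zeta_j^2+4(2-i/m)\,x_{ji}s_{ji}.\tag{16}$$

We start with $\mu^0=1$, $x_0s_0=e^z$, and all other products equal to $1$. This determines a positive feasible point layer by layer. We use either the $z>0$ with $\Gamma(z)=\tau$ or, when $\tau\le\bar\tau$, the value $z=0$. Both points are admissible, and the second is the $\mu^0$-center.

**Lemma 5.1** *These equations define a $P_*(\kappa)$-HLCP.*

*Proof* Let $(\hat x;\hat s)$ solve the homogeneous equations, and let $\hat y,\hat\zeta_j$ be the corresponding linear parts. By the Cauchy–Schwarz inequality,

$$4\sum_i\hat x_{ji}\hat s_{ji}=\sum_i(\hat x_{ji}+\hat s_{ji})^2-\|c\|^2\hat\zeta_j^2\ge\|c\|^2(\hat\zeta_{j+1}^2-\hat\zeta_j^2).$$

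Thus the layers contribute at least $-mB^2\hat y^2/4\ge-\chi n\hat y^2/4$ to $\hat x^T\hat s$. All other products are nonnegative, and the driving products have sum $G\ge n\hat y^2/2$. Hence $\hat x^T\hat s\ge G-\chi G/2\ge-4\kappa G\ge-4\kappa\sum_i[\hat x_i\hat s_i]_+$. □

Consider the first outer iteration of a $\nu$-bounded run. By (15) and (16), all variables are at most $n^{\mathcal O(1)}$, and therefore also at least $n^{-\mathcal O(1)}$. So (4) gives

$$-2<\alpha(F(u_i)-1)\le n^{\mathcal O(1)}\tag{17}$$

for every coordinate and every step.

We call a quantity *negligible* if its absolute value is at most $\exp(-\Omega(\log^{3/2}n))$, and write $\approx$ for equality up to such a quantity. For a given step, define $\xi_j:=\zeta_j^+-(1-\alpha/2)\zeta_j$. The *gaps* of layer $j$ are the numbers $u_{ji}-u_{j,i+1}$ for $1\le i<m$.

**Lemma 5.2** *If $\alpha F(u_{ji})$ is negligible, then*

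$$\frac{x_{ji}^+s_{ji}^+}{x_{ji}s_{ji}}\approx\Big(1-\frac\alpha2\Big)^2-\frac{\xi_j^2}{b_{ji}^2},\qquad b_{ji}^+\approx\Big(1-\frac\alpha2\Big)b_{ji}+\frac{\xi_j\zeta_j}{b_{ji}}.\tag{18}$$

*If also $\alpha F(u_{j,i+1})$ is negligible and $b_{ji}\ge b_{j,i+1}$, then up to a negligible error the $i$th gap increases by at least*

$$\tfrac12\xi_j^2\big(b_{j,i+1}^{-2}-b_{ji}^{-2}\big)\ge0.\tag{19}$$

*If $\alpha F(u_0)$ and $\alpha F(u_{j1})$ are negligible, then $u_0-u_{j1}$ decreases at most negligibly.*

*Proof* Omit the indices and put $\varepsilon=\alpha F(u)$. Solving (4) together with $x^+-s^+=c\zeta^+$ gives

$$\frac{x^+}x=1-\frac\alpha2+\frac\xi b+\frac\varepsilon2\Big(1-\frac\zeta b\Big),\qquad\frac{s^+}s=1-\frac\alpha2-\frac\xi b+\frac\varepsilon2\Big(1+\frac\zeta b\Big).$$

These ratios are positive with sum at most $2+\varepsilon$, and $|\zeta|\le b\le n^{\mathcal O(1)}$. This proves (18).

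Let $\pi_i$ be the product of the two ratios, so that $n^{-2\nu}\le\pi_i\le2$. The gap changes by $\log(\pi_i/\pi_{i+1})\ge(\pi_i-\pi_{i+1})/\pi_i$, which gives (19). The last statement follows in the same way, because $x_0s_0$ is multiplied by $(1-\alpha/2+\alpha F(u_0)/2)^2$. □

**Theorem 5.3** *Fix $\nu\ge2$. Let $1\le\tau\le\bar\tau n$, $\kappa\le\sqrt n$ and $pr\ge\sqrt{\chi n}\log^7n$. There are a $P_*(\kappa)$-HLCP and an admissible starting point for which every $\nu$-bounded run takes*

$$\Omega\Big(\frac{\min\{n,(\chi npr)^{1/3}\}}{\log^2n}\Big)$$

*steps in the first outer iteration. If $\tau\le\bar\tau$, the starting point can be the $\mu^0$-center.*

*Proof* Use the problem above, and suppose that the first inner loop ends within $m/2$ steps. Call an iterate *early* if the preceding steps satisfy $\sum\alpha^2<a^2/m$. By the Cauchy–Schwarz inequality, they then satisfy $\sum\alpha\le a$.

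*Step 1: At an early iterate, no level has fallen by more than $L/2$ since the update.*

We argue by induction. Consider a step from an early iterate, and assume that the claim holds up to this iterate. All levels so far are at least $L/2$. By Lemma 3.1(c) and (17), $\alpha\le4$ and every $\alpha F(u_i)$ is negligible. By (4) and the arithmetic-geometric mean inequality, no product has increased. The driving variables are equal to each other, and $1-a/2\le y\le1$.

It follows that $|\zeta_1|\le2^{k-1}$ and $b_{ji}\le(\zeta_j^2+8)^{1/2}$. If $|\zeta_j|\le2^{k-j}+\delta$ with $\delta\ge0$, then (15) gives

$$|\zeta_{j+1}|\le2^{k-j-1}+\delta+4/2^{k-j}.$$

Hence $|\zeta_k|\le5$. By (15) and (18),

$$\xi_1\approx\frac{\alpha B}2,\qquad\xi_{j+1}\approx t_j\xi_j-\alpha2^{k-j-2},\qquad t_j:=\sum_i\frac{c_i^2}{\|c\|^2}\frac{\zeta_j}{b_{ji}}.\tag{20}$$

Here $|t_j|\le1$, and the subtracted terms sum to at most $\alpha B/32$. So $|\xi_j|\le\alpha B$ up to a negligible error.

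Since $b_{ji}^2\ge4(1-\theta)$, the step multiplies each product by at least $1-\alpha-\mathcal O(\alpha^2B^2)$, again up to a negligible error. If the next iterate is early, (14) shows that the accumulated factor is at least $1-a-o(1)\ge e^{-L/2}$. This proves the claim.

At an early iterate $\Psi>\tau$. Indeed $u_0>z$, which suffices if $\Gamma(z)=\tau$, and $\Psi\ge n\Gamma(L/2)=\Omega(n)$, which suffices if $\tau\le\bar\tau$. Therefore the steps taken from early iterates satisfy $\sum\alpha^2\ge a^2/m$.

*Step 2: These steps open all the gaps of some layer.*

Initially all gaps are zero. If no gap is more than negligibly negative at an early iterate, then (16) gives $b_{ji}^2-b_{j,i+1}^2=\Omega(1/m)$. Lemma 5.2 then applies. By induction, this holds at all early iterates, since at most $m$ negligible errors are added.

For a step from an early iterate, let $j$ be the first index with $|\zeta_j|\le5\sqrt k$. It exists because $|\zeta_k|\le5$. For $l<j$ we have $|t_l|\ge1-4/\zeta_l^2\ge1-4/(25k)$. Thus (20) gives $|\xi_j|\ge\alpha B/4$ up to a negligible error. Also $b_{ji}^2\le25k+8$. By (19), every gap of layer $j$ gains $\Omega(\alpha^2B^2/(mk^2))$, up to a negligible error.

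Some layer is selected in this way by steps with $\sum\alpha^2\ge a^2/(mk)$. Fix such a layer $j$. At the first iterate that is not early, all its gaps are at least $2\gamma$, for some

$$\gamma=\Theta\Big(\frac{B^2}{m^2k^3}\Big).$$

By (14) and the definition of $m$,

$$\sigma\gamma=\Omega(\log^3n),\qquad m^2\gamma=\Theta(4^k/k^3)\to\infty.\tag{21}$$

In particular $\gamma\ge n^{-2}$, so negligible errors are small compared with $\gamma$. Also $\beta\le\gamma$, since $\beta/\gamma\le2\log(3\tau n^2\sigma\gamma)/(\sigma\gamma)=o(1)$.

*Step 3: Each later step closes at most one of these gaps.*

We claim that, after $t$ further steps, the gaps between the first $l=m-t$ coordinates of layer $j$ have each lost at most $t$ negligible amounts. In particular they are still at least $\gamma$.

Assume this for $t$, and consider the next step. For $i<l$ we have $u_{ji}\ge u_{jl}+\gamma$. There are two cases.

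- If $u_{jl}\ge-\gamma/2$, then $F(u_{ji})\le F(\gamma/2)$, which is negligible by Lemma 3.1(c) and (21). Moreover $\alpha\le4$ by (17).
- If $u_{jl}<-\gamma/2$, then $F(u_{jl})\ge2$, and (17) gives $\alpha F(u_{jl})\le n^{\mathcal O(1)}$. By Lemma 3.1(a), $F(u_{ji})\le e^{-\sigma\gamma/2}F(u_{jl})$.

In both cases $\alpha F(u_{ji})$ is negligible for all $i<l$. By (16), $b_{ji}$ decreases with $i$ in this range. Lemma 5.2 now proves the claim for $t+1$.

When $z>0$, the last statement of Lemma 5.2 applies in the same inductions. It shows that $u_0-u_{j1}\ge z$ throughout, up to a negligible error.

*Step 4: The inner loop cannot have ended.*

At the final iterate $l\ge m/2$, and $\Psi\le\tau$ gives $u_{jl}\ge-\beta\ge-\gamma$. Hence $u_{ji}\ge m\gamma/5$ for all $i\le m/4$.

If $\Gamma(z)=\tau$, it follows that $u_0>z$, so $\Psi>\tau$. If $z=0$ and $\tau\le\bar\tau$, then Lemma 3.2(b) and (21) give $\Psi=\Omega(m^2\gamma)>\tau$. Both cases are contradictions, so more than $m/2$ steps are needed. □

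**Corollary 5.4** *Let $1\le\tau\le\bar\tau n$ and fix $\nu\ge2$. Consider the least number of steps in one outer iteration of a $\nu$-bounded run, in the worst case over $P_*(\kappa)$-HLCPs and admissible starting points.*

(i) *If $\kappa\le\sqrt n$ and $pr\ge\chi n$, this number is $\min\{n,(\chi npr)^{1/3}\}$ up to powers of $\log n$.*

(ii) *For $\kappa=0$ and any fixed $c<1/4$, it has no upper bound $(pr)^c\sqrt n\,(\log n)^{\mathcal O(1)}$ valid for all $pr\ge\log^2n$.*

*Proof* In (i) the lower bound is Theorem 5.3. The hypotheses give $\chi\sqrt n=\mathcal O((\chi n)^{2/3})$ and $(\chi n)^{2/3}=\mathcal O(n)$, so (12) is $\mathcal O((\chi npr\log n)^{1/3})$. This is $\mathcal O(n\log n)$ when $pr<\chi n\log^2(\chi n)$. Otherwise (13) gives $\mathcal O(n\log n)$. For (ii), take $pr=n^2$. □

**Remark 5.5** For the default step size of [1], linear growth in $pr$ does occur. That step equals $1/((1+2\kappa)\psi''(t))$ for some $t\le1$ with $|\psi'(t)|\ge\|\psi'(v)\|$, and $\psi''\ge pr|\psi'|$ on $(0,1]$. Take $M=0$, $N=I$, $q>0$ and $\tau\le\bar\tau$, and start at the center. The steps have size $\mathcal O(1/(\chi pr\sqrt n))$ until the common level falls from $L$ to $L/2$, so $\Omega(\chi pr\sqrt n)$ steps are taken.

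In particular, the explicit large-update bound in [1, Remark 4.1] fails for large $p$. In view of [1, Lemma 3.3(ii)], its factor $\log L_2$ should read $1+\log L_2$. This does not affect the complexity orders obtained there for the recommended parameters.

**Remark 5.6** The proofs of Theorems 4.4 and 5.3 use the kernel only through Lemmas 3.1 and 3.2. These lemmas also hold for the kernel $\frac{t^2-1}2+\frac{t^{1-\rho}-1}{\rho-1}$ of [3] with $\rho\ge\log^2n$, for which $F(u)=e^{-\sigma u}$ and $\sigma=(\rho+1)/2$. Both theorems therefore hold for that kernel with $\rho$ in place of $pr$.
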